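\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{definition*}{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\bf On the Vectorized Generalized Richardson Extrapolation Process for Linear, Logarithmic, and Factorial Scales}
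\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Suppose that a vector sequence has an asymptotic expansion
$$\bx_m\sim\bs+\sum_{i=1}^\infty\alpha_i\bg_i(m)\quad\text{as }m\to\infty,$$
with known $\bg_i(m)$. The vector E-algorithm uses a fixed vector $\by$ to produce approximations $\bs_{n,k}$ to $\bs$. Sidi described their behavior as $n\to\infty$ when the ratios $b_i(m)=\ip{\by}{\bg_i(m+1)}/\ip{\by}{\bg_i(m)}$ have finite limits of strictly decreasing modulus, none equal to $1$. We extend his theorem to scales for which these limits may coincide and may equal $1$, $0$, or $\infty$. The extension covers linear, logarithmic, and factorial behavior, and mixtures of the three. The error is governed by Lagrange interpolation at the moving nodes $1,b_1(n),\ldots,b_k(n)$. We obtain a necessary and sufficient condition for a prescribed rate of convergence when the $\bg_i$ have independent directions. Under two explicit conditions on the scale, neither of which can be omitted, we obtain a full asymptotic expansion of $\bs_{n,k}-\bs$ and a quantitative acceleration result. The corresponding statements for the scalar E-algorithm are included. We also show that the degenerate case left open in Sidi's theorem never occurs.
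\end{abstract}

\noindent{\bf Mathematics Subject Classification 2020:} 65B05; 65B10; 40A25; 26A12.

\medskip
\noindent{\bf Keywords and expressions:} convergence acceleration; vector E-algorithm; generalized Richardson extrapolation; Casorati determinants; Hardy fields.

\section{Introduction}

Let $\XX$ be a complex inner product space of any dimension, with inner product linear in its second argument. We consider sequences $\{\bx_m\}$ in $\XX$ for which
\begin{equation}\label{exp}
\bx_m\sim\bs+\sum_{i=1}^\infty\alpha_i\bg_i(m)\quad\text{as }m\to\infty.
\end{equation}
The vectors $\bg_i(m)$ are given and satisfy
\begin{equation}\label{scale}
\|\bg_{i+1}(m)\|=o(\|\bg_i(m)\|)\quad\text{as }m\to\infty,\quad i\ge1,
\end{equation}
and \eqref{exp} stands for the family of estimates
\begin{equation}\label{rem}
\beps_r(m)\equiv\bx_m-\bs-\sum_{i=1}^r\alpha_i\bg_i(m)=o(\|\bg_r(m)\|)\quad\text{as }m\to\infty,\quad r\ge1.
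\end{equation}
The scalars $\alpha_i$ are unknown, and any of them may vanish. The task is to approximate the limit or antilimit $\bs$.

Brezinski's vector E-algorithm \cite{Brez} does this as follows. Fix $\by\neq\bzero$ in $\XX$, and let $\Delta$ be the forward difference in $m$. For a sequence $\bz=\{\bz_m\}$ in $\XX$, put
\begin{equation}\label{fdef}
f_{n,k}(\bz)=\bz_n-\sum_{j=1}^k a_j\bg_j(n),
\end{equation}
where $a_1,\ldots,a_k$ solve
\begin{equation}\label{system}
\sum_{j=1}^k\ip{\by}{\Delta\bg_j(m)}\,a_j=\ip{\by}{\Delta\bz_m},\quad n\le m\le n+k-1.
\end{equation}
The approximations to $\bs$ are $\bs_{n,k}=f_{n,k}(\bx)$. They exist when
$$D_{n,k}=\det\big[\ip{\by}{\Delta\bg_j(n+p)}\big]_{1\le j\le k,\ 0\le p\le k-1}$$
is nonzero. In that case $f_{n,k}$ is linear, reproduces constant sequences, and annihilates $\bg_1,\ldots,\bg_k$. The number $\ip{\by}{\bs_{n,k}}$ is the result of the scalar E-algorithm applied to $\{\ip{\by}{\bx_m}\}$. See \cite{Brez,FordSidi} for recursive implementations and \cite{Jbilou} for a recent survey.

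We study the rows $\{\bs_{n,k}\}_n$ of the extrapolation table, with $k$ fixed and $n\to\infty$. Our aim is a single theorem that applies whether or not the $\bg_i(m)$ behave like geometric sequences with different ratios.

\section{An extended convergence theory}

The rows of the vector E-algorithm were studied by Wimp \cite[Chapter 10]{Wimp}, by Matos \cite{Matos91}, and, under a determinantal hypothesis, by Matos and Pr\'evost \cite{MatosPrevost}. The closest result to ours is the main theorem of Sidi \cite{Sidi17}, which assumes that
\begin{equation}\label{sidi}
\begin{gathered}
\lim_{m\to\infty}\frac{\ip{\by}{\bg_i(m+1)}}{\ip{\by}{\bg_i(m)}}=\beta_i\ne1,\qquad |\beta_1|>|\beta_2|>\cdots,\qquad \lim_{i\to\infty}\beta_i=0,\\
\lim_{m\to\infty}\frac{\bg_i(m)}{\ip{\by}{\Delta\bg_i(m)}}=\widehat\bg_i\ne\bzero .
\end{gathered}
\end{equation}
It gives a generalized asymptotic expansion of $\bs_{n,k}$ and the bound $\bs_{n,k}-\bs=O(\|\bg_{k+1}(n)\|)$. It also gives exact rates and acceleration, provided certain vector determinants $\widehat\bh_{k,i}$ are nonzero. Condition \eqref{sidi} excludes scales as common as $m^{-i}$, $\zeta^mm^{-i}$, and $m^{-i}/m!$, and those with logarithmic factors.

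In the scalar case, distinct limits $\beta_i\neq1$ are treated in \cite{Sidi90}. Several special scales with coinciding limits have been analyzed separately, among them powers multiplied by logarithms on nearly geometric nodes \cite{Sidi96}, powers on harmonic nodes \cite{Sidi00}, and the scales $\zeta_j^mm^{\gamma_j-i}$ with $\zeta_j\ne1$ \cite{Sidi10}.

Theorem \ref{main} below contains the theorem of \cite{Sidi17}. For a much larger class of scales, it provides
\begin{enumerate}
\item an explicit leading term for each $f_{n,k}(\bg_i)$,
\item a criterion for a prescribed rate of convergence, and
\item a full asymptotic expansion of $\bs_{n,k}$, with a quantitative acceleration result.
\end{enumerate}
The reduction to Vandermonde determinants and the splitting of the error into model terms and a remainder come from \cite{Wimp,Sidi90,Sidi17}. Linear difference operators were used for related purposes by Matos \cite{Matos00}. Our main tool, Lemma \ref{cas}, shows that the Vandermonde formula survives the coalescence of its nodes if the limits $\beta_i$ are replaced by the ratios at index $n$. It rests on an estimate for Wronskians, Lemma \ref{wr}, obtained by the classical reduction of order. Estimates of that type for regularly or rapidly varying functions are given by Granata \cite{Granata}.

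We write
$$u_0(m)=1,\qquad u_i(m)=\ip{\by}{\bg_i(m)},\qquad \bv_i(m)=\frac{\bg_i(m)}{u_i(m)}\qquad(i\ge1),$$
$$b_i(m)=\frac{u_i(m+1)}{u_i(m)},\qquad \delta_{ij}(m)=\frac{|b_i(m)-b_j(m)|}{|b_i(m)|+|b_j(m)|}\qquad(i,j\ge0).$$
Thus $b_0(m)=1$ and $\ip{\by}{\bv_i(m)}=1$. Asymptotic relations refer to $m$, $n$, or $t$ tending to infinity, with all other indices fixed. The relation $A\asymp B$ means $A=O(B)$ and $B=O(A)$. Finally, $V(z_1,\ldots,z_N)=\prod_{i<j}(z_j-z_i)$.

Some smoothness is needed when limits coincide (see Remark 4 in Section 3), and we express it through Hardy fields \cite{Rosenlicht}. A \emph{Hardy field} $\HH$ is a field of germs at $+\infty$ of differentiable real functions that is closed under differentiation. We always assume that $\HH$ contains the real constants and the function $t$, and we put $\KK=\HH+\mathrm{i}\HH$. An example is the field of real functions built from $t$ and constants by arithmetic operations, $\exp$, and $\log$.

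\begin{definition*}
The family $\{u_i\}_{i\ge0}$ is \emph{admissible} if there are a Hardy field $\HH$, a strictly increasing real sequence $t_m\to\infty$, a partition of $\{0,1,2,\ldots\}$ into classes, and an eventually nonzero sequence $w_c(m)$ for each class $c$, such that the following hold with
$$h_m=t_{m+1}-t_m,\qquad \tau_m=h_m/t_m^2,\qquad \rho_c(m)=w_c(m+1)/w_c(m).$$
\begin{itemize}
\item[\rm(A1)] $h_{m+1}\sim h_m$, and $\rho_c(m+1)\sim\rho_c(m)$ for each $c$.
\item[\rm(A2)] For $c\ne c'$, the quotient $\rho_c(m)/\rho_{c'}(m)$ has a limit in $\mathbb{C}\cup\{\infty\}$ other than $1$.
\item[\rm(A3)] For each $M\ge1$ there are nonvanishing functions $\varphi_i$, with $\lambda_i=\varphi_i'/\varphi_i\in\KK$ and $h_m\lambda_i(t_m)\to0$, such that
$$u_i(m)=w_c(m)\,\varphi_i(t_m)\,[1+O(\tau_m^M)],\quad i\in c,$$
and $\int^\infty|\lambda_i-\lambda_j|\,dt=\infty$ whenever $i\ne j$ belong to the same class.
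\end{itemize}
\end{definition*}

Under \eqref{sidi}, each index forms its own class, with $w_c=u_i$ and $\varphi_i=1$, so no smoothness is imposed in that case. Other admissible families are listed in Section 3.

For $0\le j\le k$, define the Lagrange polynomials and their majorants by
$$\ell_{k,j}(z)=\prod_{\substack{l=0\\ l\ne j}}^k\frac{z-b_l(n)}{b_j(n)-b_l(n)},\qquad
\ell^+_{k,j}(z)=\prod_{\substack{l=0\\ l\ne j}}^k\frac{|z|+|b_l(n)|}{|b_j(n)-b_l(n)|}.$$
For $i>k$, put
\begin{gather}
\bF_{k,i}(n)=u_i(n)\Big[\bv_i(n)-\sum_{j=1}^k\ell_{k,j}(b_i(n))\,\bv_j(n)\Big],\label{Fdef}\\
E_{k,i}(n)=|u_i(n)|\sum_{j=0}^k|\ell_{k,j}(b_i(n))|,\qquad
E^+_{k,i}(n)=|u_i(n)|\sum_{j=0}^k\ell^+_{k,j}(b_i(n)).\label{Edef}
\end{gather}
Since $\sum_j\ell_{k,j}=1$, we have $|u_i|\le E_{k,i}\le E^+_{k,i}$. We call the pair $(k,i)$ \emph{nondegenerate} if $\|\bF_{k,i}(n)\|\asymp E_{k,i}(n)$. We call it \emph{independent} if there is a $C$ such that, for all large $n$ and all scalars $z_j$,
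$$|z_i|+\sum_{j=1}^k|z_j|\le C\,\Big\|z_i\bv_i(n)+\sum_{j=1}^kz_j\bv_j(n)\Big\|.$$
This holds, for instance, if these $k+1$ vectors have linearly independent limits.

Parts 4 and 5 of the theorem use two conditions on the scale.
\begin{itemize}
\item[(S1)] For each $i\ge1$ there is an $r\ge i$ with $u_r(m)=O\big(u_i(m)\prod_{l=0}^{i-1}\delta_{il}(m)\big)$.
\item[(S2)] For each $i\ge1$ whose class contains a smaller index, there is a $C$ such that, for all large $m$,
$$\Big|1-\frac{b_{i+1}(m)}{b_i(m)}\Big|\le C\Big(1-\Big|\frac{b_{i+1}(m)}{b_i(m)}\Big|\Big).$$
\end{itemize}
Both are automatic when all classes are singletons. By Lemma \ref{cas}(a), condition (S1) also holds if, for all $i\geq1$ and $M$, some $u_r$ is $O(\tau_m^Mu_i(m))$.

\begin{theorem}\label{main}
Let $\{\bx_m\}$ be as in \eqref{exp}--\eqref{rem}. Assume that $\{u_i\}_{i\ge0}$ is admissible and that
\begin{equation}\label{bdd}
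\|\bg_i(m)\|=O(|u_i(m)|),\quad i\ge1.
\end{equation}
For each fixed $k\ge0$, the following hold as $n\to\infty$.
\begin{enumerate}
\item The $\bs_{n,k}$ exist for all large $n$, and
$$D_{n,k}\sim V(1,b_1(n),\ldots,b_k(n))\prod_{j=1}^ku_j(n)\ne0.$$

\item For $i>k$,
\begin{gather}
f_{n,k}(\bg_i)=\bF_{k,i}(n)+o(E_{k,i}(n))=O(E_{k,i}(n)),\label{fF}\\
\ip{\by}{f_{n,k}(\bg_i)}\sim u_i(n)\prod_{j=1}^k\frac{b_i(n)-b_j(n)}{1-b_j(n)}\ne0.\label{fy}
\end{gather}
The pair $(k,i)$ is nondegenerate if it is independent. Whatever the directions $\bv_j$, it is also nondegenerate if $\ell_{k,j}(b_i(n))=O(\ell_{k,0}(b_i(n)))$ for $1\le j\le k$.

\item
\begin{enumerate}
\item For $r>k$,
\begin{equation}\label{Rdef}
\bR_{k,r}(n)\equiv\bs_{n,k}-\bs-\sum_{i=k+1}^r\alpha_if_{n,k}(\bg_i)=o(E^+_{k,r}(n)).
\end{equation}
\item Let $\omega_n>0$. The bound $\bs_{n,k}-\bs=O(\omega_n)$ holds for every sequence of the form \eqref{exp} if, for some $r>k$,
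\begin{equation}\label{crit}
E^+_{k,r}(n)=O(\omega_n)\quad\text{and}\quad E_{k,i}(n)=O(\omega_n),\quad k<i<r.
\end{equation}
If all pairs $(k,i)$, $i>k$, are independent, this condition is also necessary.
\end{enumerate}

\item Assume {\rm(S1)}.
\begin{enumerate}
\item For each $i>k$, we have $\bR_{k,r}(n)=o(E_{k,i}(n))$ for all sufficiently large $r$.
\item If {\rm(S2)} holds too, then $E_{k,i+1}=o(E_{k,i})$ and $\bR_{k,i}=o(E_{k,i})$ for all $i>k$. That is,
\begin{equation}\label{full}
\bs_{n,k}\sim\bs+\sum_{i=k+1}^\infty\alpha_if_{n,k}(\bg_i)
\end{equation}
is a generalized asymptotic expansion with respect to the scale $\{E_{k,i}\}_{i>k}$. It is an ordinary asymptotic expansion if all pairs $(k,i)$ are nondegenerate.
\end{enumerate}

\item Assume {\rm(S1)} and {\rm(S2)}, and let $\nu$ be the least index greater than $k$ with $\alpha_\nu\ne0$.
\begin{enumerate}
\item We have
\begin{equation}\label{lead}
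\bs_{n,k}-\bs=\alpha_\nu\bF_{k,\nu}(n)+o(E_{k,\nu}(n)).
\end{equation}
If $(k,\nu)$ is nondegenerate, then $\|\bs_{n,k}-\bs\|\sim|\alpha_\nu|\,\|\bF_{k,\nu}(n)\|\asymp E_{k,\nu}(n)$.
\item If $k\ge1$, $\alpha_k\ne0$, and $(k-1,k)$ is nondegenerate, then for every $\varepsilon\in(0,1)$,
\begin{equation}\label{acc}
\frac{\|\bs_{n,k}-\bs\|}{\|\bs_{n,k-1}-\bs\|}=O\bigg(\Big(\frac{\|\bg_\nu(n)\|}{\|\bg_k(n)\|}\Big)^{1-\varepsilon}\bigg)=o(1).
\end{equation}
\end{enumerate}

\item Parts 3--5 remain true if $\bs_{n,k}$, $\bs$, $f_{n,k}(\bg_i)$, $\bF_{k,i}$ are replaced by their inner products with $\by$, and the sums in \eqref{Edef} by their terms with $j=0$. No independence or nondegeneracy is then required. In particular, under the hypotheses of part 5,
\begin{equation}\label{scalar}
\ip{\by}{\bs_{n,k}-\bs}\sim\alpha_\nu u_\nu(n)\prod_{j=1}^k\frac{b_\nu(n)-b_j(n)}{1-b_j(n)}.
\end{equation}
\end{enumerate}
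\end{theorem}

The proof uses two lemmas. We write $a^\dagger=a'/a$ and $\partial=d/dt$, and we call $a\in\KK$ \emph{integrable} if $\int^\infty|a|\,dt<\infty$. A nonzero element of $\HH$ is invertible, so it eventually has constant sign. Hence every element of $\HH$ is eventually monotone and has a limit in $[-\infty,\infty]$. Since $|a|^2\in\HH$ for $a\in\KK$, we obtain two facts.
\begin{itemize}
\item[(F1)] If $\chi\in\KK$ is nonzero, then $\chi$ or $1/\chi$ is bounded. A bounded $\chi\in\KK$ has a limit, and $\chi'$ is integrable.
\item[(F2)] If $a,a_*\in\KK$, and $a$ is integrable while $a_*$ is not, then $a=o(a_*)$.
\end{itemize}

\begin{lemma}\label{wr}
Let $\varphi_1,\ldots,\varphi_\mu$ be nonvanishing functions with $\lambda_i=\varphi_i^\dagger\in\KK$, and suppose that $\lambda_i-\lambda_j$ is not integrable for $i\ne j$. Let $\eta\in\HH$ satisfy $\eta\ge1/t$ and $\lambda_i=O(\eta)$ for all $i$. Then $(1/\eta)'=O(1)$, and the following hold.
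\begin{itemize}
\item[\rm(a)] $(\lambda_i-\lambda_j)^\dagger=O(\eta)$ for $i\neq j$. For distinct $i,j,l$,
$$\Big(\frac{\lambda_i-\lambda_l}{\lambda_j-\lambda_l}\Big)^\dagger=o(\lambda_i-\lambda_j).$$
\item[\rm(b)] The Wronskian satisfies $W(\varphi_1,\ldots,\varphi_\mu)\sim V(\lambda_1,\ldots,\lambda_\mu)\prod_i\varphi_i$.
\item[\rm(c)] The $\varphi_i$ are annihilated by an operator $\partial^\mu+\sum_{p=1}^\mu A_p\partial^{\mu-p}$ with $A_p\in\KK$ and $A_p=O(\eta^p)$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $(1/\eta)'$ has a limit, which is finite because $0<1/\eta\le t$. Hence $\eta^\dagger=O(\eta)$. If $a=\chi\eta^p$ with $\chi\in\KK$ bounded, then $\chi'=o(1/t)$ by (F1) and (F2). Therefore
\begin{equation}\label{der}
a\in\KK,\quad a=O(\eta^p)\quad\Longrightarrow\quad a'=O(\eta^{p+1}).
\end{equation}

For (a), write $\lambda_i-\lambda_j=\chi\eta$ with $\chi$ bounded. Then $\chi'$ is integrable and $\chi\eta$ is not. So $\chi'=o(\chi\eta)$, and $(\lambda_i-\lambda_j)^\dagger=\chi^\dagger+\eta^\dagger=O(\eta)$.

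Next let $a=\lambda_i-\lambda_l$, $a_*=\lambda_j-\lambda_l$, and $\chi=a/a_*$. Interchanging $i$ and $j$ if necessary, we may assume that $\chi$ is bounded, so that $\chi'$ is integrable. If $\lim\chi\ne0$, then $\chi^\dagger$ is integrable, and (F2) gives $\chi^\dagger=o(a-a_*)$. If $\lim\chi=0$, then $a_*\sim a_*-a$. Since $\chi'=o(a)$, we again have $\chi^\dagger=a_*\chi'/a=o(a-a_*)$. This proves (a).

We prove (b) and (c) by induction on $\mu$, the case $\mu=1$ being clear. For $i\ge2$, put
$$\psi_i=(\partial-\lambda_1)\varphi_i=(\lambda_i-\lambda_1)\varphi_i=\varphi_1\,(\varphi_i/\varphi_1)'.$$
By (a),
$$\psi_i^\dagger=\lambda_i+(\lambda_i-\lambda_1)^\dagger=O(\eta),\qquad \psi_i^\dagger-\psi_j^\dagger\sim\lambda_i-\lambda_j\quad(i\neq j).$$
Thus $\psi_2,\ldots,\psi_\mu$ satisfy the hypotheses with the same $\eta$. The identity $W(\varphi_1,\ldots,\varphi_\mu)=\varphi_1W(\psi_2,\ldots,\psi_\mu)$ now gives (b). If $L$ is the operator in (c) for the $\psi_i$, then $L\circ(\partial-\lambda_1)$ annihilates all the $\varphi_i$. Its coefficients have the required size because $\lambda_1^{(q)}=O(\eta^{q+1})$, by \eqref{der}.
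\end{proof}

For an ordered set $I$ of $N$ indices, let
$$C_I(n)=\det[u_i(n+p)]_{i\in I,\ 0\le p\le N-1}$$
be the Casorati determinant, with $C_\emptyset=1$. Border this matrix by the column $p=N$ and by a last row $e(n),\ldots,e(n+N)$. When $C_I(n)\ne0$, the bordered determinant divided by $C_I(n)$ will be written
$$\LL_Ie(n)=\sum_{p=0}^N\theta_p(n)\,e(n+p).$$
Clearly $\LL_Iu_i=0$ for $i\in I$.

\begin{lemma}\label{cas}
Let $\{u_i\}$ be admissible. Then $\tau_n\to0$, $\tau_{n+1}\sim\tau_n$, and the following hold.
\begin{itemize}
\item[\rm(a)] For $i\in c$ and fixed $p\geq0$, $u_i(n+p)\sim u_i(n)\rho_c(n)^p$. In particular, $b_i(n)\sim\rho_c(n)$. If $i,j$ are in different classes, then $\delta_{ij}(n)\asymp1$. If $i\ne j$ are in the same class, then, for any choice of the functions in {\rm(A3)},
\begin{equation}\label{gap}
\frac{b_j(n)}{b_i(n)}-1\sim h_n(\lambda_j-\lambda_i)(t_n).
\end{equation}
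In both cases $\delta_{ij}(n)\ge\tau_n$ for all large $n$.
\item[\rm(b)] $C_I(n)\sim V\big((b_i(n))_{i\in I}\big)\prod_{i\in I}u_i(n)$.
\item[\rm(c)] $\sum_{p=0}^N|\theta_p(n)|R^p\asymp\prod_{i\in I}(R+|b_i(n)|)$, uniformly for $R>0$.
\end{itemize}
\end{lemma}

\begin{proof}
For each fixed $J$, (A1) gives $t_n\ge h_{n-1}+\cdots+h_{n-J}\sim Jh_n$ for large $n$. Hence $h_n/t_n\to0$, and the assertions about $\tau_n$ follow.

Fix $M$ and the functions in (A3), and put $\widetilde u_i(m)=w_c(m)\varphi_i(t_m)$. Let
$$\eta=\frac1t+\sum_{i\in I}\big(|\Re\lambda_i|+|\Im\lambda_i|\big)\in\HH.$$
Then $h_n\eta(t_n)\to0$. Since $(1/\eta)'$ is bounded, it follows that
\begin{equation}\label{eta}
\eta(t_n+h_n\xi)\sim\eta(t_n)\quad\text{uniformly for bounded }\xi\ge0.
\end{equation}
By (A1), we also have $(t_{n+p}-t_n)/h_n\to p$ and $w_c(n+p)\sim w_c(n)\rho_c(n)^p$.

\smallskip
\emph{Proof of} (a). Take $I$ to contain the indices concerned. By \eqref{eta}, $\int_{t_n}^{t_{n+p}}\lambda_i\,dt\to0$, which gives the first assertion. The assertion for different classes then follows from (A2).

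For $i\ne j$ in one class, put $a=\lambda_j-\lambda_i$. Since $a^\dagger=O(\eta)$, we have $a(t)\sim a(t_n)$ uniformly on $[t_n,t_{n+1}]$. Consequently,
$$\frac{b_j(n)}{b_i(n)}=[1+O(\tau_n^M)]\exp\int_{t_n}^{t_{n+1}}a\,dt=1+h_na(t_n)[1+o(1)]+O(\tau_n^M).$$
By (F2), $t^{-2}=o(a)$, so $\tau_n=o(h_na(t_n))$. This proves \eqref{gap} and the bound $\delta_{ij}(n)\ge\tau_n$.

\smallskip
\emph{Proof of} (b) \emph{and} (c). The case $N=0$ is trivial, so let $N\geq1$. For complex numbers $z_1,\ldots,z_N$, put $\Pi(z_1,\ldots,z_N)=\prod_{i<j}(|z_i|+|z_j|)$. For every bijection $\pi$ onto $\{0,\ldots,N-1\}$, the monomial $\prod_i|z_i|^{\pi(i)}$ occurs in the expansion of this product. Therefore, if the numbers $B_{ip}$, $B'_{ip}$ are bounded,
\begin{equation}\label{pert}
\det[z_i^pB_{ip}]-\det[z_i^pB'_{ip}]=O\Big(\Pi(z_1,\ldots,z_N)\max_{i,p}|B_{ip}-B'_{ip}|\Big),
\end{equation}
uniformly in the $z_i$. Let $\Pi_n$ be the value of $\Pi$ when the $z_i$ are the numbers $\rho_c(n)$, one for each element of $I$.

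We shall prove (b) together with
\begin{equation}\label{symbol}
P_n(z)\equiv\sum_{p=0}^N\theta_p(n)z^p=\prod_{i\in I}(z-b_i(n))+o\Big(\prod_{i\in I}(|z|+|b_i(n)|)\Big),
\end{equation}
uniformly for $z\in\mathbb{C}$. Note that $C_I(n)P_n(z)$ is the bordered determinant with last row $1,z,\ldots,z^N$.

Take $M=N^2$. By (a),
$$\Pi_n=O\Big(\tau_n^{-N(N-1)/2}\,V\big((b_i(n))_{i\in I}\big)\Big).$$
By \eqref{pert}, replacing the $u_i$ by the $\widetilde u_i$ changes $C_I(n)$ by $O(\tau_n^M\Pi_n\prod_i|u_i(n)|)$, which is negligible in (b). The change in the bordered determinant obeys the same bound multiplied by $\prod_i(|z|+|b_i(n)|)$, which is negligible in \eqref{symbol}. By \eqref{gap}, the right-hand side of (b) is asymptotically unchanged. We may therefore assume that $u_i=\widetilde u_i$. We may also order $I$ so that the members of each class are consecutive.

Consider a class $c$ with $\mu=\mu_c$ members in $I$. By Lemma \ref{wr}(c), the functions $\xi\mapsto\varphi_i(t_n+h_n\xi)$, $i\in c\cap I$, solve
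$$Y^{(\mu)}(\xi)+\sum_{p=1}^\mu h_n^pA_p(t_n+h_n\xi)\,Y^{(\mu-p)}(\xi)=0.$$
By \eqref{eta}, the coefficients in the sum tend to zero uniformly on $[0,N+1]$. Let $Y_{q,n}$, $0\le q<\mu$, be the solution whose $q$th derivative at $0$ is $1$ and whose other derivatives of order less than $\mu$ vanish there. By continuous dependence on the coefficients, $Y_{q,n}(\xi)\to\xi^q/q!$ uniformly on $[0,N+1]$. Expanding in this basis, we obtain, for $0\le p\le N$,
\begin{equation}\label{factor}
u_i(n+p)=\sum_{q=0}^{\mu-1}\Big[w_c(n)h_n^q\varphi_i^{(q)}(t_n)\Big]\Big[\rho_c(n)^p\Big(\frac{p^q}{q!}+o(1)\Big)\Big],
\end{equation}
where the $o(1)$ terms do not depend on $i$.

Thus the rows belonging to $c$ form a product of two matrices. The first is square. By Lemma \ref{wr}(b) and \eqref{gap}, its determinant is asymptotic to
\begin{equation}\label{first}
\prod_{i\in c\cap I}u_i(n)\prod_{\substack{i,j\in c\cap I\\ i\text{ before }j}}\frac{b_j(n)-b_i(n)}{\rho_c(n)}.
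\end{equation}
Now stack the second factors for all the classes. Without the $o(1)$ terms, the columns $p<N$ form a confluent Vandermonde matrix, whose determinant is
$$G_n=\prod_c\rho_c(n)^{\mu_c(\mu_c-1)/2}\prod_{c\text{ before }c'}(\rho_{c'}(n)-\rho_c(n))^{\mu_c\mu_{c'}}.$$
By (A2), $G_n\asymp\Pi_n$. So, by \eqref{pert}, the $o(1)$ terms change this determinant by $o(G_n)$. Multiplying by the quantities \eqref{first} gives (b).

With the extra row $1,z,\ldots,z^N$, the same argument shows that the determinant of the stacked second factors is
$$G_n\Big[\prod_c(z-\rho_c(n))^{\mu_c}+o\Big(\prod_c(|z|+|\rho_c(n)|)^{\mu_c}\Big)\Big].$$
The first factors cancel on division by $C_I(n)$. Since $b_i\sim\rho_c$ for $i\in c$, we obtain \eqref{symbol}.

The upper bound in (c) follows from \eqref{symbol} and Cauchy's estimates on $|z|=R$. For the lower bound, choose a point $z$ on this circle whose argument differs from that of every $b_i(n)$ by at least $\pi/N$. Then $|z-b_i(n)|\ge(R+|b_i(n)|)\sin\frac{\pi}{2N}$. Now use \eqref{symbol} and $\sum_p|\theta_p(n)|R^p\ge|P_n(z)|$.
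\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{bdd} and the Cauchy--Schwarz inequality, $\|\bg_i\|\asymp|u_i|$ and the $\bv_i$ are bounded. Hence $u_{i+1}=o(u_i)$ for $i\ge1$. By Lemma \ref{cas}(a) and (A2), each quotient $b_r/b_i$ has a limit in $\mathbb{C}\cup\{\infty\}$. For $r>i\ge1$, this limit has modulus at most $1$, since otherwise $|u_r/u_i|\to\infty$. Thus
\begin{equation}\label{order}
b_r(n)=O(b_i(n)),\quad r\ge i\ge1.
\end{equation}
We omit the argument $n$ where no confusion can arise.

\medskip\noindent\emph{Proof of part 1:}
The first row of $C_{\{0,\ldots,k\}}(n)$ consists of ones. Replacing each column after the first by its difference with the preceding one shows that $C_{\{0,\ldots,k\}}(n)=D_{n,k}$. The result follows from Lemma \ref{cas}(a) and (b).

\medskip\noindent\emph{Proof of part 2:}
For a scalar sequence $e$, let $a_0[e],\ldots,a_k[e]$ be the solution of
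\begin{equation}\label{interp}
e(m)=\sum_{j=0}^ka_j[e]\,u_j(m),\quad n\le m\le n+k.
\end{equation}
If $e(m)=\ip{\by}{\bz_m}$, differencing \eqref{interp} gives \eqref{system}. Therefore
\begin{equation}\label{rep}
f_{n,k}(\bz)=\bz_n-\sum_{j=1}^ka_j[e]\,u_j(n)\,\bv_j(n),\qquad\ip{\by}{f_{n,k}(\bz)}=a_0[e].
\end{equation}
Let $I_j=\{0,\ldots,k\}\setminus\{j\}$. Applying $\LL_{I_j}$ to \eqref{interp} gives
$$a_j[e]=\frac{\LL_{I_j}e(n)}{\LL_{I_j}u_j(n)}.$$
By Lemma \ref{cas}(b), applied to $I$ and to $I\cup\{i\}$, we have $\LL_Iu_i\sim u_i\prod_{l\in I}(b_i-b_l)$ whenever $i\notin I$. It follows that
\begin{equation}\label{coef}
a_j[u_i]\,u_j(n)\sim u_i(n)\,\ell_{k,j}(b_i(n)),\quad0\le j\le k<i.
\end{equation}
Substitution in \eqref{rep} gives \eqref{fF} and \eqref{fy}.

If $(k,i)$ is independent, then $|u_i|\big(1+\sum_{j\ge1}|\ell_{k,j}(b_i)|\big)=O(\|\bF_{k,i}\|)$. Since $|\ell_{k,0}|\le1+\sum_{j\ge1}|\ell_{k,j}|$, the pair is nondegenerate. The last assertion follows from $\ip{\by}{\bF_{k,i}}=u_i\ell_{k,0}(b_i)$.

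\medskip\noindent\emph{Proof of part 3:}
We have $|u_r(n+p)|\sim|u_r(n)|\,|b_r(n)|^p$. So the formula for $a_j[e]$ and Lemma \ref{cas}(c), with $R=|b_r(n)|$, give
\begin{equation}\label{norm}
\sup\big\{|a_j[e]u_j(n)|:\ |e(m)|\le|u_r(m)|,\ n\le m\le n+k\big\}\asymp|u_r(n)|\,\ell^+_{k,j}(b_r(n)).
\end{equation}
By linearity, $\bR_{k,r}(n)=f_{n,k}(\beps_r)$, and $\beps_r(m)=o(|u_r(m)|)$. Thus \eqref{rep} and \eqref{norm} prove \eqref{Rdef}. Together with \eqref{fF} and $E_{k,r}\le E^+_{k,r}$, this shows that \eqref{crit} is sufficient.

For necessity, suppose that all pairs $(k,i)$ are independent and that the bound $O(\omega_n)$ holds for every sequence of the form \eqref{exp}. Taking $\bx_m=\bs+\bg_i(m)$ and using part 2, we find that $E_{k,i}=O(\omega_n)$ for all $i>k$. In particular, $u_i(n)=O(\omega_n)$ for these $i$. Put
$$T_r(n)=\sup\big\{\|f_{n,k}(\bz)\|:\ \|\bz_m\|\le|u_r(m)|,\ n\le m\le n+k\big\}.$$
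By \eqref{rep} and independence,
$$\sum_{j=0}^k|a_j[e]u_j(n)|=O\big(\|f_{n,k}(\bz)\|+\|\bz_n\|\big),$$
uniformly in $\bz$. Choosing $\bz_m=e(m)\by/\|\by\|^2$ and using \eqref{norm}, we get $E^+_{k,r}=O(T_r+|u_r|)$. It therefore suffices to show that $T_r(n)=O(\omega_n)$ for some $r>k$.

Suppose that there is no such $r$. We use the standard gliding hump construction. Choose integers $n_r$, $r>k$, such that
$$n_{r+1}>n_r+k,\qquad T_r(n_r)>r\,\omega_{n_r},\qquad |u_r(m)|\le\cdots\le|u_1(m)|\quad\text{for }m\ge n_r.$$
On the block $n_r\le m\le n_r+k$, choose $\bz_m$ with $\|\bz_m\|\le|u_r(m)|$ and $\|f_{n_r,k}(\bz)\|>r\,\omega_{n_r}$. Put $\bz_m=\bzero$ outside these blocks. For each $i$, we have $\|\bz_m\|\le|u_{i+1}(m)|$ for all large $m$. So $\bx_m=\bs+\bz_m$ satisfies \eqref{exp} with all $\alpha_i=0$. For this sequence, $\|\bs_{n,k}-\bs\|/\omega_n$ is unbounded, a contradiction.

\medskip\noindent\emph{Proof of part 4:}
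Let $i>k$, and let $r$ be at least as large as the index provided by (S1). By \eqref{order}, and because $\delta_{il}\le1$,
\begin{equation}\label{termwise}
|u_r|\,\ell^+_{k,j}(b_r)=O\big(|u_r|\,\ell^+_{k,j}(b_i)\big)
=O\bigg(\frac{|u_r\,\ell_{k,j}(b_i)|}{\prod_{l<i}\delta_{il}}\bigg)=O\big(|u_i\,\ell_{k,j}(b_i)|\big).
\end{equation}
Summing over $j$ and using \eqref{Rdef}, we obtain (a).

For (b), define
$$\kappa_i(n)=1+\max_{0\le l<i}\frac{|b_{i+1}(n)-b_i(n)|}{|b_i(n)-b_l(n)|},\quad i\ge1.$$
We claim that (S2) implies
\begin{equation}\label{kappa}
\kappa_i(n)=O\big(|u_i(n)/u_{i+1}(n)|^\varepsilon\big)\quad\text{for every }\varepsilon>0.
\end{equation}
By \eqref{order}, the quotient with index $l$ is $O(1/\delta_{il})$. It is therefore bounded if $l$ is not in the class of $i$. So let $l<i$ be in that class. Then (S2) applies to $i$, and there are two cases.

Suppose first that $i+1$ is in a different class. The limit of $b_{i+1}/b_i$ is then not $1$, and (S2) forces its modulus to be less than $1$. Hence $|u_i/u_{i+1}|$ grows at least geometrically. On the other hand, $1/\delta_{il}\le1/\tau_n=e^{o(n)}$, because $\tau_{n+1}\sim\tau_n$. This gives the required bound.

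Suppose next that $i+1$ is in the same class, and put $a=\lambda_{i+1}-\lambda_i$. By \eqref{gap},
$$|1-b_{i+1}/b_i|\sim h_n|a(t_n)|,\qquad 1-|b_{i+1}/b_i|=-h_n\Re a(t_n)+o(h_n|a(t_n)|).$$
So (S2) gives $|a(t_n)|\le-2C\Re a(t_n)$ for large $n$. The elements $\Re a$ and $4C^2(\Re a)^2-|a|^2$ of $\HH$ eventually have constant sign or vanish. Hence $|a(t)|\le-2C\Re a(t)$ for all large $t$. The function $Q=|\varphi_i/\varphi_{i+1}|$ satisfies $Q^\dagger=-\Re a$, and so tends to infinity. Put
$$\chi=\frac{\lambda_{i+1}-\lambda_l}{\lambda_i-\lambda_l}.$$
By Lemma \ref{wr}(a), $\chi^\dagger=o(a)=o(Q^\dagger)$. Integration gives $\log|\chi|=o(\log Q)$, so $\chi=O(Q^\varepsilon)$. By \eqref{gap}, the quotient with index $l$ is asymptotic to $|\chi(t_n)-1|$. Since $Q(t_n)\sim|u_i(n)/u_{i+1}(n)|$, the proof of \eqref{kappa} is complete.

Now $|b_{i+1}-b_l|\le\kappa_i|b_i-b_l|$ for $l<i$. Therefore
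\begin{equation}\label{step}
|\ell_{k,j}(b_{i+1})|\le\kappa_i^k\,|\ell_{k,j}(b_i)|,\quad0\le j\le k<i.
\end{equation}
With \eqref{kappa}, this yields, for every $\varepsilon\in(0,1)$,
\begin{equation}\label{Estep}
E_{k,i+1}/E_{k,i}=O\big(|u_{i+1}/u_i|^{1-\varepsilon}\big)=o(1),\quad i>k.
\end{equation}
Finally, for large $r$, (a), \eqref{fF}, and \eqref{Estep} give
$$\bR_{k,i}=\sum_{l=i+1}^r\alpha_lf_{n,k}(\bg_l)+\bR_{k,r}=o(E_{k,i}).$$
For nondegenerate pairs, $E_{k,i}\asymp\|f_{n,k}(\bg_i)\|$, which gives the last assertion.

\medskip\noindent\emph{Proof of part 5:}
Statement (a) follows from part 4(b), with $i=\nu$, and from \eqref{fF}. For (b), observe that for $0\le j\le k-1$,
\begin{equation}\label{rowstep}
\bigg|\frac{\ell_{k,j}(b_{k+1})}{\ell_{k-1,j}(b_k)}\bigg|
=\frac{|b_{k+1}-b_k|}{|b_j-b_k|}\prod_{\substack{l=0\\ l\ne j}}^{k-1}\frac{|b_{k+1}-b_l|}{|b_k-b_l|}\le\kappa_k^k.
\end{equation}
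Also, $|\ell_{k,k}(b_{k+1})|\le\kappa_k^k$ and $\sum_j|\ell_{k-1,j}(b_k)|\ge1$. Hence
$$E_{k,k+1}/E_{k-1,k}\le2\kappa_k^k\,|u_{k+1}/u_k|.$$
By \eqref{kappa} and \eqref{Estep}, $E_{k,\nu}/E_{k-1,k}=O(|u_\nu/u_k|^{1-\varepsilon})$. By (a), applied to rows $k$ and $k-1$, we have $\bs_{n,k}-\bs=O(E_{k,\nu})$ and $\|\bs_{n,k-1}-\bs\|\asymp E_{k-1,k}$. This proves \eqref{acc}.

\medskip\noindent\emph{Proof of part 6:}
By \eqref{rep}, $\ip{\by}{f_{n,k}(\bz)}=a_0[e]$. Thus \eqref{coef} and \eqref{norm}, with $j=0$, give the exact orders of $\ip{\by}{f_{n,k}(\bg_i)}$ and of the scalar analogue of $T_r$. These two-sided estimates were the only purpose of independence and nondegeneracy. The estimates \eqref{termwise}, \eqref{step}, and \eqref{rowstep} hold for each $j$ separately. The proofs of parts 3--5 therefore apply with only the term $j=0$ retained.
\end{proof}

\section{Remarks on the extended theory}

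\begin{enumerate}
\item \emph{The theorem of \cite{Sidi17} is a special case.} Assume \eqref{sidi}. The $\beta_i$ are then nonzero, distinct, and different from $1$. So $\{u_i\}$ is admissible with singleton classes and $t_m=m$, and (S1) and (S2) hold. Also $\bv_i(m)\to(\beta_i-1)\widehat\bg_i$, which gives \eqref{bdd}. Each $\ell_{k,j}(b_i(n))$ has a finite nonzero limit. Hence \emph{every} pair is nondegenerate, $E_{k,i}\asymp E^+_{k,i}\asymp\|\bg_i\|$, and \eqref{acc} holds with $\varepsilon=0$. By \eqref{fF},
$$\lim_{n\to\infty}\frac{f_{n,k}(\bg_i)}{\Delta u_i(n)}=\widehat\bg_i-\sum_{j=1}^k\widehat\bg_j\prod_{\substack{l=1\\ l\ne j}}^k\frac{\beta_i-\beta_l}{\beta_j-\beta_l}.$$
This limit is the vector denoted by $\widehat\bh_{k,i}/V(\beta_1,\ldots,\beta_k)$ in \cite{Sidi17}. By \eqref{fy},
$$\frac{\ip{\by}{\widehat\bh_{k,i}}}{V(\beta_1,\ldots,\beta_k)}=\frac1{\beta_i-1}\prod_{j=1}^k\frac{\beta_i-\beta_j}{1-\beta_j}\ne0.$$
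All the provisos $\widehat\bh_{k,i}\ne\bzero$ in \cite{Sidi17} can therefore be deleted, and the expansion given there is always an ordinary one, in any dimension. The convergence of the directions, the strict ordering of the $|\beta_i|$, and the condition $\beta_i\to0$ are not needed for parts 1--6.

\item \emph{Admissible scales.} The following families all satisfy (A1)--(A3).
\begin{enumerate}
\item Let $J$ be a positive integer, and let
$$u_i(m)\sim(m!)^{\sigma_i}\zeta_i^m\,e^{Q_i(m)}\,m^{\gamma_i}(\log m)^{p_i}\sum_{q=0}^\infty d_{iq}m^{-q/J}.$$
Here $\sigma_i$ is real, $\zeta_id_{i0}\ne0$, and $Q_i(m)$ is a linear combination of $m^{1/J},\ldots,m^{(J-1)/J}$. The tuples $(\sigma_i,\zeta_i,Q_i,\gamma_i,p_i)$ are assumed distinct, that for $i=0$ being $(0,1,0,0,0)$. Take $t_m=m$, group the indices according to $(\sigma_i,\zeta_i)$, and put $w_c(m)=(m!)^{\sigma_i}\zeta_i^m$. The $\varphi_i$ are obtained by truncating the series, and
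$$\lambda_i=Q_i'+\frac{\gamma_i}t+\frac{p_i}{t\log t}+O(t^{-1-1/J}).$$
Logarithmic, linear, and factorial terms may occur in the same expansion.

\item Let $u_i(m)=\psi_i(m)$, where the $\psi_i$ form \emph{any} asymptotic scale of positive functions in a Hardy field with $(\log\psi_i)''\to0$, none of which has a finite nonzero limit. Put $\psi_0=1$ and $t_m=m$, and place $i,j$ in one class if $\psi_i^\dagger-\psi_j^\dagger\to0$. For a fixed member $j$ of each class, take $w_c=u_j$ and $\varphi_i=\psi_i/\psi_j$. Since no quotient of two different $\psi_i$ has a finite nonzero limit, $\lambda_i-\lambda_l$ is not integrable for $i\neq l$. Condition (S2) holds with $C=1$, because $\psi_{i+1}/\psi_i$ eventually decreases.

\item Let $u_i(m)=\xi_m^{\sigma_i}|\log\xi_m|^{p_i}$, where $\xi_m$ decreases to $0$ and the complex pairs $(\sigma_i,p_i)$ are distinct, with $(\sigma_0,p_0)=(0,0)$. Put $t_m=-\log\xi_m$. If $\xi_{m+1}/\xi_m\to\omega\in(0,1)$ and different exponents $\sigma$ give different values $\omega^\sigma$, group the indices according to $\sigma_i$ and take $\varphi_i=t^{p_i}$. If instead $h_m\to0$ and $h_{m+1}\sim h_m$, use a single class with $\varphi_i=e^{-\sigma_it}t^{p_i}$. These two cases include the nodes of \cite{Sidi96} and \cite{Sidi00}, respectively.
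\end{enumerate}

\item \emph{Explicit rates.} Let $u_i(m)\sim\zeta_i^mm^{\gamma_i}(d_{i0}+d_{i1}/m+\cdots)$ as in Remark 2(a). Let $\mu_k(\zeta)$ be the number of $j\in\{0,\ldots,k\}$ with $\zeta_j=\zeta$, and let $\mu_k^*=\max_\zeta\mu_k(\zeta)$. We have $b_i-b_j\to\zeta_i-\zeta_j$, and $b_i-b_j\sim\zeta_i(\gamma_i-\gamma_j)/n$ if $\zeta_i=\zeta_j$. Thus $\ell_{k,j}(b_i(n))$ is asymptotic to a nonzero constant if $\zeta_j=\zeta_i$, and to a nonzero constant times $n^{\mu_k(\zeta_j)-1-\mu_k(\zeta_i)}$ otherwise. It follows that
$$E_{k,i}\asymp n^d|u_i(n)|,\qquad d=\max\{0,\ \mu_k^*-1-\mu_k(\zeta_i)\}.$$
For $\zeta_i\ne1$, the scalar error term is
$$\ip{\by}{f_{n,k}(\bg_i)}\asymp n^{\mu_k(1)-1-\mu_k(\zeta_i)}\,u_i(n).$$
For $\mu_k(1)=1$, this is the power of $n$ found in \cite{Sidi10}. The formula shows that each eliminated logarithmic term costs one further power.

Suppose also that $\bv_j(m)\to\widehat\bv_j$, and put $L_j=\lim n^{-d}\ell_{k,j}(b_i(n))$. Then
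$$\lim_{n\to\infty}\frac{f_{n,k}(\bg_i)}{n^du_i(n)}=\Big(\sum_{j=0}^kL_j\Big)\widehat\bv_i-\sum_{j=1}^kL_j\widehat\bv_j .$$
The coefficients on the right are not all zero, because the $L_j$ are not. Hence, if $\dim\XX\ge2$, the pair $(k,i)$ is nondegenerate unless the tuple of limiting directions lies in a proper affine subspace of the tuples with $\ip{\by}{\widehat\bv_j}=1$. For all other directions, the bound $\bs_{n,k}-\bs=O(\|\bg_{k+1}(n)\|)$ of \cite{Sidi17} fails for some sequence whenever $\mu_k^*>\mu_k(\zeta_{k+1})+1$. So \eqref{sidi} cannot be relaxed this far without changing the conclusion.

\item \emph{The hypotheses cannot simply be dropped.} In the examples, $\XX=\mathbb{C}^2$, $\by=(1,0)$, and $\bg_i(m)=u_i(m)\bv_i$ with constant $\bv_i$.
\begin{enumerate}
\item The existence of the limits of the $b_i(m)$ cannot replace admissibility. If $u_1(m)=2^{-m}$ and $u_2(m)=2^{-m}/(1+\lfloor m/3\rfloor)$, both ratios tend to $1/2$, but $D_{n,2}=0$ whenever $3$ divides $n$.

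\item Let $u_i(m)=(\log m)^{-i}$ for $m\ge2$. This scale is admissible and satisfies (S2), but not (S1). For $k\ge1$ and every $r>k$,
$$|u_r|\,\ell^+_{k,0}(b_r)\asymp n^k(\log n)^{k-r}\to\infty.$$
By part 6, with $\omega_n=1$, some convergent sequence of the form \eqref{exp} has an unbounded $k$th row.

\item Let $u_i(m)=(-1)^mm^{-i/4}$ for $i=1,2$, let $u_i(m)=\mathrm{i}^mm^{-i/4}$ for $i\ge3$, and let $\bv_i=(1,i)$. Here (S1) holds and the pair $(1,2)$ is independent, but (S2) fails. For $\bx=\bs+\bg_1+\bg_2+\bg_3$, Remark 3 gives
$$\|\bs_{n,1}-\bs\|\asymp n^{-1/2},\qquad\|\bs_{n,2}-\bs\|\asymp n^{1/4},\qquad\ip{\by}{\bs_{n,2}-\bs}\asymp n^{-3/4}.$$
The vector method thus diverges on a convergent sequence for which the scalar method succeeds.

\item Let $u_i(m)=2^{-m}m^{-i}$ and $\bv_1=\bv_2\ne\bv_3$. Both (S1) and (S2) hold, but $(1,2)$ is degenerate. For $\bx=\bs+\bg_1+\bg_2+\bg_3$, \eqref{rep} and \eqref{coef} give
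$$\bs_{n,1}-\bs=O(2^{-n}n^{-3}),\qquad\|\bs_{n,2}-\bs\|\asymp2^{-n}n^{-3}.$$
So nondegeneracy is needed in part 5(b).
\end{enumerate}

\item \emph{Scope.} The theorem concerns fixed $k$ and makes no claim about diagonal sequences. Condition (A1) excludes scales such as $e^{-im^2}$, $i=1,2,\ldots,$ for which $b_i(m+1)/b_i(m)$ does not tend to $1$. As in \cite{Sidi17}, the inner product is inessential. One may replace $\ip{\by}{\cdot\,}$ by a nonzero bounded linear functional on a normed space, and $\by/\|\by\|^2$ in the proof of part 3 by any vector on which that functional equals $1$.
\end{enumerate}

\end{document}
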